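# A Short Proof of the Additive Guarantees for Degree Bounded Directed Network Design

Claude

*Autonomous unpublished manuscript*

#### Abstract

We give a short, self-contained proof of the theorem of Bansal, Khandekar and Nagarajan on directed network design with degree bounds, and lower its additive constant from 4 to 3. Whenever the natural LP relaxation is feasible, the following can be computed in polynomial time.

1. **Intersecting supermodular requirements.** Given such a requirement by a value oracle, non-negative costs, and $0\le\epsilon\le\frac12$: a subgraph meeting the requirement, with in-degrees at most $\lceil\frac{a_v}{1-\epsilon}\rceil+3$ and out-degrees at most $\lceil\frac{b_v}{1-\epsilon}\rceil+3$, where $a_v,b_v$ are the degree bounds. For $\epsilon>0$ its cost is at most $1/\epsilon$ times the LP optimum.
2. **Arborescences without costs.** Given only out-degree bounds: an arborescence with out-degrees at most $b_v+2$.

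The algorithm is essentially the original one. For the first result, we replace the case-by-case token assignment by a sum of degrees in an auxiliary digraph of small cycle rank. For the second, we condense the original count to one paragraph.

## 1 Introduction

Degree bounds make even the spanning tree problem NP-hard, since a spanning tree of maximum degree two is a Hamiltonian path. In undirected graphs, a very small violation of the bounds removes the difficulty. Fürer and Raghavachari [6] came within one of the smallest possible maximum degree. Goemans [7] attained the optimum cost with an additive violation of two. Singh and Lau [14] reduced this to one, building on Jain's iterative rounding method [9].

### 1.1 Directed network design with degree bounds

The input is a digraph $G=(V,E)$, rational costs $c_e\ge0$, integer bounds $a_v,b_v\ge0$, and a requirement $f:2^V\to\mathbb Z_{\ge0}$. A set of edges is *$f$-connected* if at least $f(S)$ of its edges enter each $S\subseteq V$. We seek a cheapest $f$-connected set in which each vertex $v$ has in-degree at most $a_v$ and out-degree at most $b_v$. Throughout, $f$ is *intersecting supermodular*:

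$$f(S)+f(T)\le f(S\cap T)+f(S\cup T)\qquad\text{whenever }S\cap T\neq\emptyset .$$

For example, let $f$ be 1 on the nonempty subsets of $V\setminus\{r\}$ and 0 elsewhere. An edge set is then $f$-connected exactly when it contains an arborescence rooted at $r$.

Let FRAC be the optimum of the natural relaxation

$$\min\ \sum_{e\in E}c_ex_e\quad\text{s.t.}\quad
\begin{array}{ll}
x(\delta^-(S))\ge f(S)&\forall S\subseteq V\\
x(\delta^-(v))\le a_v,\quad x(\delta^+(v))\le b_v&\forall v\in V\\
0\le x_e\le1&\forall e\in E.
\end{array}\tag{1}$$

If (1) is infeasible, so is the instance.

### 1.2 Our results and previous work

**General connectivity requirements.** Lau, Naor, Salavatipour and Singh [10] approximated both the cost and the degrees within constant factors. Bansal, Khandekar and Nagarajan [1] then obtained a trade-off between the two factors, and a purely additive guarantee when costs are ignored. We prove their result in the following form.

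**Theorem 1** *Let $f$ be intersecting supermodular and given by a value oracle, and let $\epsilon\in[0,\frac12]$ be rational. In polynomial time one can either determine that (1) is infeasible, or find an $f$-connected set $F\subseteq E$ with $\epsilon\cdot c(F)\le\mathrm{FRAC}$ and*

$$|\delta_F^-(v)|\le\Big\lceil\frac{a_v}{1-\epsilon}\Big\rceil+3,\qquad|\delta_F^+(v)|\le\Big\lceil\frac{b_v}{1-\epsilon}\Big\rceil+3\qquad\forall v\in V.$$

This contains Theorems 2 and 5 of [1] (for $\epsilon>0$) and Theorem 4 of [1] (for $\epsilon=0$), all of which have additive constant 4. Theorem numbers and comparisons refer to the research report version of [1].

Better constants were already known for out-degree bounds at the two ends of the range. Nutov [13] obtained $b_v+3$ without costs. Fukunaga, Nutov and Ravi [5] obtained $2b_v+1$ at twice the optimum cost, which has a smaller additive term than Theorem 1 at $\epsilon=\frac12$. We know of no earlier proof of the whole trade-off other than that of [1]. In undirected survivable network design, Jain's counting argument was simplified by Nagarajan, Ravi and Singh [12] and by Chekuri and Rukkanchanunt [2].

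**Arborescences without costs.** The remaining directed algorithm of [1] (Theorem 1 there) fits the same framework, so we include it.

**Theorem 2** *Given a root $r$ and integer out-degree bounds $b_v$, in polynomial time one can either determine that no arborescence rooted at $r$ obeys the bounds, or find one with out-degrees at most $b_v+2$.*

Our proof of Theorem 2 is a condensed form of the one in [1]. The new argument is the one for Theorem 1.

### 1.3 Our approach

The algorithm of [1] repeatedly rounds an edge or drops a degree constraint. The *spare* of a degree constraint is the sum of $1-x_e$ over its edges, and it bounds the damage done by dropping that constraint. The task is to show that when no edge can be rounded, the $k$ remaining degree constraints have total spare less than $4k$.

**The earlier count.** The corresponding bound in [1] is $5k$. Its proof sorts the edges into six classes and the sets of a laminar family into five kinds. One kind is divided further, first by its number of children and then by the types and values of nearby edges.

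**The new count.** We turn the laminar family into a digraph $H$ with one arc per edge. Because $x$ is an extreme point, $H$ has cycle rank at most $k$. Hence the sum of $(\text{degree}-2)$ over its nodes is at most $2k$. We charge the spare to the nodes. At most $k$ special nodes are allowed their full degree, which accounts for another $2k$. Any other node exceeds $(\text{degree}-2)$ by at most one, and it recovers that unit from a sink that no other node uses. The parameter $\epsilon$ enters this count only once.

**Sources of the ideas.** The residual LP, the rounding thresholds, the notion of spare, and the use of degree-bounded vertices to pay for branching sets come from [1]. Dropping degree constraints goes back to [10]. Lemma 2 is the standard uncrossing lemma [9, 10, 11], which we prove in full. The digraph $H$ is the classical network representation of a laminar family of directed cuts, as in Edmonds and Giles [3] and Frank [4]. Inequalities (4) are a form of the fractional token idea of [1, 12]. Our contribution is the charging argument on $H$.

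### 1.4 Preliminaries

The graph $G$ may have parallel edges but has no loops. For an edge set $J$, the edges of $J$ entering and leaving $S$ are denoted $\delta_J^-(S)$ and $\delta_J^+(S)$, and $x(J)=\sum_{e\in J}x_e$. We assume $f(\emptyset)=f(V)=0$, since otherwise (1) is infeasible. For every real vector $y$ on the edges, checking each edge shows that

$$y(\delta^-(S))+y(\delta^-(T))=y(\delta^-(S\cap T))+y(\delta^-(S\cup T))+y(D_{S,T}),\tag{2}$$

where $D_{S,T}$ consists of the edges between $S\setminus T$ and $T\setminus S$, in either direction.

A family is *laminar* if any two members are nested or disjoint. A laminar family of nonempty subsets of an $n$-element set, $n\ge1$, has at most $2n-1$ members.

The *cycle rank* of a digraph with $m$ arcs, $n$ nodes and $\kappa$ weak components is $m-n+\kappa$. It equals the dimension of the space of *circulations*, the real vectors on the arcs with zero net inflow at every node.

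### 1.5 Organization

Section 2 gives the algorithm and reduces both theorems to a bound on the total spare. Section 3 proves this bound for arborescences. Section 4, which does not use Section 3, proves it in general.

## 2 The iterative rounding algorithm

The algorithm maintains the chosen edges $F$, the undecided edges $E'$, and the sets $A$ and $B$ of vertices that still have an in-degree or an out-degree constraint, respectively. From now on, $\delta^-$ and $\delta^+$ without a subscript refer to $E'$. Each iteration minimizes $\sum_{e\in E'}c_ex_e$ over the polytope

$$P:\qquad\begin{array}{ll}
x(\delta^-(S))\ge f(S)-|\delta_F^-(S)|&\forall S\subseteq V\\
x(\delta^-(v))\le a_v-(1-\epsilon)|\delta_F^-(v)|&\forall v\in A\\
x(\delta^+(v))\le b_v-(1-\epsilon)|\delta_F^+(v)|&\forall v\in B\\
0\le x_e\le1&\forall e\in E'.
\end{array}$$

An edge $(u,v)\in E'$ is *free* if $u\notin B$ and $v\notin A$. The *spare* of the constraint for $v\in A$ is $\sum_{e\in\delta^-(v)}(1-x_e)$. For $v\in B$ it is the same sum over $\delta^+(v)$. The algorithm, shown in Figure 1, has a positive integer parameter $\tau$.

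> Start with $F=\emptyset$, $E'=E$ and $A=B=V$ (or $A=\emptyset$ if there are no in-degree bounds). If $P$ is empty, report infeasibility.
>
> While $E'\ne\emptyset$, compute an optimal extreme point $x$ of $P$ and perform the first step that applies:
>
> 1. Delete from $E'$ an edge with $x_e=0$.
> 2. Move from $E'$ to $F$ an edge with $x_e\ge1-\epsilon$, or a free edge with $x_e\ge\epsilon$.
> 3. Drop a degree constraint whose spare is less than $\tau$, removing its vertex from $A$ or $B$ accordingly.
>
> Return $F$.

*Figure 1: The algorithm of [1], with the dropping rule stated in terms of spare.*

**Lemma 1** *Suppose that $P$ is initially nonempty and that some step applies in every iteration. Then the algorithm returns in polynomial time an $f$-connected set $F$ with $\epsilon\cdot c(F)\le\mathrm{FRAC}$. A degree whose bound is $\beta$ is at most $\lceil\frac{\beta}{1-\epsilon}\rceil+\tau-1$ in $F$.*

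**Proof:** After each step, the restriction of $x$ to $E'$ is still feasible, because an edge that is moved either has $x_e\ge1-\epsilon$ or occurs in no degree constraint. Every moved edge has $x_e\ge\epsilon$, so $\epsilon\cdot c(F)$ plus the current LP optimum never increases. This gives the cost bound.

Feasibility at the end shows that $F$ is $f$-connected, and that a degree whose constraint was never dropped is at most $\beta/(1-\epsilon)$. If the out-degree constraint of $v$ is dropped, then at that moment

$$|\delta_F^+(v)|+|\delta^+(v)|<|\delta_F^+(v)|+x(\delta^+(v))+\tau\le\frac{b_v}{1-\epsilon}+\tau .$$

The left side is an integer that bounds the final out-degree of $v$. The same argument applies to in-degrees.

There are at most $|E|+2|V|$ iterations. For each $v$, the slack of the cut constraints is submodular on the sets containing $v$, so separation over $P$ reduces to $|V|$ submodular minimizations. Minimizing a submodular function from a value oracle, and finding an optimal vertex of a rational polytope from a separation oracle, both take polynomial time [8]. ∎

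For the rest of the paper, fix an iteration in which Steps 1 and 2 do not apply. Thus $E'\neq\emptyset$ and

$$0<x_e<1-\epsilon\ \text{ for every }e\in E',\qquad x_e<\epsilon\ \text{ for every free }e.\tag{3}$$

Let $k=|A|+|B|$, and let $\mathrm{Sp}\ge0$ be the total spare of the $k$ degree constraints. If $\mathrm{Sp}<\tau k$, then Step 3 applies.

Call a nonempty set *tight* if its cut constraint holds with equality. Fix an inclusion-wise maximal laminar family $\mathcal L$ of tight sets. It contains $V$, so it forms a tree under inclusion. Define

$$Z=\{z\in\mathbb R^{E'}: z(\delta^-(S))=0\ \text{ for all }S\in\mathcal L\}.$$

**Lemma 2** $\dim Z\le k$.

**Proof:** Let $S$ and $T$ be intersecting tight sets. Apply (2) to the vector that equals $x$ on $E'$ and 1 on $F$. Supermodularity and feasibility force $S\cap T$ and $S\cup T$ to be tight, and $D_{S,T}$ to contain no edge of $E'$. Hence, for $z\in Z$, the function $g(S)=z(\delta^-(S))$ satisfies $g(S)+g(T)=g(S\cap T)+g(S\cup T)$.

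We show by induction on $|S|$ that $g(S)=0$ for every tight $S$. Let $L$ be the smallest member of $\mathcal L$ containing $S$, and let $C_1,\dots,C_t$ be the children of $L$ that meet $S$. Adding them to $S$ one at a time gives a tight set $T$ with

$$g(T)=g(S)+\sum_{i=1}^t\big(g(C_i)-g(S\cap C_i)\big).$$

The set $T\subseteq L$ contains or avoids each child of $L$, so $T\in\mathcal L$ by maximality. Each $S\cap C_i$ is a tight proper subset of $S$. So all terms other than $g(S)$ vanish, and $g(S)=0$.

If $\dim Z>k$, then some nonzero $z\in Z$ also sums to zero on the edges of each degree constraint. Since $0<x_e<1$ for all $e$, both $x+\eta z$ and $x-\eta z$ lie in $P$ for small $\eta>0$. This is impossible for an extreme point. ∎

## 3 The degree bounded arborescence problem

Take the arborescence requirement, with $\epsilon=0$, $A=\emptyset$ and $\tau=3$. By Lemma 1 and the next claim, any arborescence inside $F$ satisfies Theorem 2.

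**Claim 1** *If $\epsilon=0$, $A=\emptyset$ and $f\le1$, then $\mathrm{Sp}<3k$.*

**Proof:** By (3) no edge is free, so every edge has its tail in $B$. In particular $k\ge1$. Let $q$ be the number of distinct nonempty cuts $\delta^-(S)$ with $S\in\mathcal L$. Each of them has $x$-value exactly 1. If members $C\subseteq S$ have the same *trace* $C\cap B=S\cap B$, then $\delta^-(C)\subseteq\delta^-(S)$, so these cuts are equal if both are nonempty. Thus each nonempty trace accounts for at most one cut, and there are at most $2k-1$ such traces. The cuts of members with empty trace are pairwise equal or disjoint, so at most $x(E')$ of them are counted. Lemma 2 now gives $|E'|\le q+k\le x(E')+3k-1$. Hence $\mathrm{Sp}=|E'|-x(E')<3k$. ∎

## 4 General connectivity requirements with costs

Theorem 1 follows from Lemma 1, with $\tau=4$, and the following claim.

**Claim 2** $\mathrm{Sp}<4k$.

### 4.1 The auxiliary digraph

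Write $[v]$ for the smallest member of $\mathcal L$ containing $v$, and $[u,v]$ for the smallest member containing both $u$ and $v$. The digraph $H$ has node set $\mathcal L$. For each edge $e=(u,v)\in E'$ it has an arc, also called $e$, from $[u,v]$ to $[v]$. Every arc is a loop or leads from a set to a proper subset.

Call $e$ an *$A$-arc* if $v\in A$, and a *$B$-arc* if $u\in B$. An arc may be both. Then $\mathrm{Sp}$ is the sum of $1-x_e$ over the $A$-arcs plus the same sum over the $B$-arcs.

**Lemma 3** *The cycle rank of $H$ is at most $k$, and the net inflow of $x$ at every node is an integer.*

**Proof:** An edge $(u,v)$ enters $S\in\mathcal L$ exactly when $[v]\subseteq S$ and $[u,v]\not\subseteq S$. So, for any vector $z$, the value $z(\delta^-(S))$ is the total net inflow of $z$ at the nodes contained in $S$. Every circulation therefore lies in $Z$, and Lemma 2 bounds the cycle rank. The net inflow of $x$ at $S$ equals $x(\delta^-(S))-\sum_C x(\delta^-(C))$, summed over the children $C$ of $S$. This is an integer because all these sets are tight. ∎

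A node is *special* if it equals $[v]$ for some $v\in A$, or $[u,w]$ for distinct $u,w\in B$. All other nodes are *ordinary*. **There are at most $k$ special nodes.** Indeed, attach each $u\in B$ as a leaf below $[u]$ in the tree $\mathcal L$. The nodes $[u,w]$ are branching points of the subtree spanned by these leaves, so there are at most $|B|$ of them.

For a node $R$ disjoint from $B$, the *owner* of $R$ is the smallest node that contains $R$ and meets $B$, if there is one.

**Lemma 4** *Suppose a $B$-arc leads from an ordinary node $N$ to a node $M\ne N$. Then every node contained in $M$ is disjoint from $B$ and has owner $N$.*

**Proof:** Let the edge be $(u,v)$, and let $C$ be the child of $N=[u,v]$ that contains $M=[v]$. Then $u\in N\setminus C$. A vertex $w\in C\cap B$ would make $N=[u,w]$ special. So $C$ is disjoint from $B$, while its parent $N$ contains $u\in B$. ∎

### 4.2 Charging scheme: Proof of Claim 2

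A *sink* is a node with no outgoing arc. Call a node *thin* if it is an ordinary sink with exactly two incoming arcs. By integrality, the values of these two arcs add up to 1, so by (3) neither is free. Neither is an $A$-arc, because $A$-arcs end at special nodes. Hence **the two arcs into a thin node are $B$-arcs, and together they contribute exactly 1 to $\mathrm{Sp}$.**

**Removing short cycles.** As long as possible, delete a loop, or delete a thin node whose two arcs start at the same node, together with those arcs. Net inflows remain integers, so the statement about thin nodes remains true. Each deletion lowers the cycle rank by one and removes less than 2 units of spare. Finally, discard all isolated nodes.

Call the result $H'$. Below, sinks, thin nodes and degrees refer to $H'$, and $d(N)$ counts both the arcs into $N$ and the arcs out of $N$. At every node $N$, the two sums

$$\sum_{e\text{ into }N}x_e+\sum_{e\text{ out of }N}(1-x_e)\qquad\text{and}\qquad\sum_{e\text{ into }N}(1-x_e)+\sum_{e\text{ out of }N}x_e$$

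are positive integers that add up to $d(N)$. Therefore

$$d(N)\ge2,\qquad\sum_{e\text{ out of }N}(1-x_e)\le d(N)-1,\qquad\sum_{e\text{ into }N}(1-x_e)\le d(N)-1.\tag{4}$$

**Charges.** The two arcs into a thin node now start at different nodes. At least one of these nodes is special, since otherwise Lemma 4 would give the thin node two owners. Charge the unit of spare of the two arcs to such a special node. Every other $B$-arc $e$ charges $1-x_e$ to the node where it starts. Every $A$-arc $e$ charges $1-x_e$ to the node where it ends. This distributes all the spare of $H'$.

**Budgets.** Give each special node $N$ a budget of $d(N)$, and each ordinary node $N$ a budget of $d(N)-2\ge0$. We show that the total charge is at most the total budget.

A special node is charged at most 1 per incident arc, so it stays within its budget. An ordinary node is charged only by $B$-arcs leaving it, so by (4) it exceeds its budget by at most 1.

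Suppose an ordinary node $N$ does exceed its budget. Then some $B$-arc leads from $N$ to a node $M$ that is not thin. Follow arcs from $M$ until reaching a sink $R\subseteq M$. By Lemma 4, all nodes on this path are disjoint from $B$, so the path uses no $B$-arc. Thus either $R=M$, or $R$ is entered by an arc that is not a $B$-arc. In both cases $R$ is not thin.

If $R$ is ordinary, then $d(R)\ge3$ and $R$ has no charge. If $R$ is special, then it is charged only by incoming arcs, in total at most $d(R)-1$ by (4). So $R$ has at least one unit of unused budget, which covers the excess of $N$. No sink is used twice, because $N$ is the owner of $R$ by Lemma 4.

**Summing up.** Suppose there were $\ell$ deletions, and $H'$ has $m$ arcs, $n$ nodes and $\kappa$ components. Lemma 3 gives $m-n+\kappa\le k-\ell$. Since there are at most $k$ special nodes, the spare of $H'$ is at most

$$\sum_{N\in H'}\big(d(N)-2\big)+2k\;=\;2(m-n)+2k\;\le\;4k-2\ell-2\kappa .$$

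If $\ell>0$, the deleted spare is less than $2\ell$. If $\ell=0$, then $\kappa\ge1$ because $E'\ne\emptyset$. In both cases $\mathrm{Sp}<4k$. This proves Claim 2, and with it Theorem 1. ∎

## Concluding Remarks

Apart from $0<x_e<1$, the proof of Claim 2 needs only one fact about the rounding thresholds: a free edge and another edge cannot have values adding up to 1. This accounts for the pair of factors $1/\epsilon$ and $1/(1-\epsilon)$, which Theorem 3 of [1] shows to be essentially optimal for the relaxation (1). That integrality gap, and the undirected crossing spanning tree theorem of [1], are separate results that we have not reproved.
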